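# Shortest paths with many resource windows: a square-root threshold for polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the shortest path problem with resource windows, the arcs of an $n$-node digraph consume or replenish $m$ resources, and the level of each resource must lie in a prescribed window at every node visited. We study how far the windows must be widened to make the problem tractable when $m$ is part of the input. For every fixed $\delta>0$ we give a randomized polynomial time algorithm that finds a walk costing no more than the best feasible elementary path. The walk overshoots each window by at most $O(\sqrt m\,\log^{2+\delta}(nm))$ times the largest window width of that resource. If every consumption $w$ may be discounted to $w-\varepsilon|w|$, then $\sqrt m$ can be replaced by $1/\varepsilon$. The walk is an elementary path when no cycle has negative cost or negative (discounted) consumption. Unless NP = ZPP, neither the exponent of $m$ nor that of $1/\varepsilon$ can be lowered.

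*Keywords:* Resource constrained shortest path, Resource windows, Variable fixing, Vector balancing, Approximation algorithms

## 1. Introduction

The shortest path problem with resource windows is the form of the resource constrained shortest path problem (RCSPP) that arises in routing and scheduling, see [15]. An instance consists of a digraph $G=(V,E)$ on $n$ nodes, two distinct nodes $s,t$, costs $c:E\to\mathbb Z$, and consumption vectors $w:E\to\mathbb Z^m$. Both costs and consumptions may be negative. Every node $v$ has an integer *window* $[a_v^r,b_v^r]$ for each resource $r$. Let $W^r$ be a positive integer with $b_v^r-a_v^r\le W^r$ for all $v$; normally it is the largest window width.

Along an $s-t$ walk with nodes $v_0,v_1,\dots$ and arcs $e_1,e_2,\dots$ the resource levels are

$$T_0^r=a_s^r,\qquad T_k^r=\max\{a^r_{v_k},\;T^r_{k-1}+w^r_{e_k}\}. \tag{1}$$

The walk is *feasible* if $T_k^r\le b^r_{v_k}$ for all $k$ and $r$. Let OPT be the least cost of a feasible elementary $s-t$ path, or $\infty$ if there is none. The model covers time windows with waiting, and batteries that are recharged on the way. By using both $w$ and $-w$, it also covers stocks that must stay within a band. When $w\ge0$ and all windows are $[0,W^r]$, it is the RCSPP with budgets $w^r(P)\le W^r$.

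Deciding feasibility is NP-complete already for two budgets, so some violation has to be allowed. The *stretch* of a walk is the least $\alpha$ such that $T_k^r\le a^r_{v_k}+\alpha W^r$ for all $k$ and $r$. Unrolling (1) shows that the stretch is at most $\alpha$ if and only if

$$w^r(Q)\le a_v^r-a_u^r+\alpha W^r\quad\text{for every resource $r$ and every $u-v$ subwalk $Q$.} \tag{2}$$

We cannot measure violations against the width of each individual window, because a window of width zero at $t$ would enforce the budgets exactly. The *$\varepsilon$-stretch* is the stretch with respect to the *discounted* consumptions $w_e^r-\varepsilon|w_e^r|$. For time windows, this means that travel times are multiplied by $1-\varepsilon$.

Exact methods include node labeling [7, 15] and Branch-and-Cut. For budgets, Garcia [10] derived cutting planes from the assumption that the path uses one given arc. Horváth and Kis [13] extended these to pairs of arcs, and added cost based variable fixing and a heuristic that searches the support of a fractional solution. For a constant number of non-negative budgets, a path of cost at most OPT with arbitrarily small violation can be found in polynomial time [14].

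When $m$ is part of the input, the known guarantees concern non-negative budgets. Li, Xu and Zhang [16] obtained violation $O(\log n\log m)$ in quasi-polynomial time. Bamas, Li and Rohwedder [4] obtained cost at most OPT and violation $O(n^\delta\log m)$ in polynomial time for every fixed $\delta>0$. Carlson, Makarychev and Mosenzon [5] proved a conditional lower bound of $\log^{2-o(1)}n$. If consumptions have both signs and only their totals are bounded, the problem is as hard to approximate as the closest vector problem [18].

Windows bring a difficulty that budgets do not have. The total consumption of a feasible path can be far larger than $W^r$, so errors made on different parts of the path accumulate. We know of no earlier algorithm, even a quasi-polynomial one, whose stretch is bounded by a polynomial in $m$ and $\log n$.

**Our results.** We determine the best possible dependence on $m$ and on $\varepsilon$, up to lower order factors.

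**Theorem 1.** *Fix $\delta>0$. For each of the two guarantees below there is a Las Vegas algorithm with expected polynomial running time that either correctly reports $\mathrm{OPT}=\infty$, or returns an $s-t$ walk $P$ with $c(P)\le\mathrm{OPT}$ satisfying the guarantee.*

*(a) The stretch of $P$ is $O(\sqrt m\,\log^{2+\delta}(nm))$.*

*(b) For a given rational $\varepsilon\in(0,1]$, the $\varepsilon$-stretch of $P$ is $O(\varepsilon^{-1}\log^{2+\delta}(nm))$.*

*If no cycle has negative cost or negative consumption of a resource (discounted consumption in case (b)), then $P$ is an elementary path.*

**Theorem 2.** *Fix $\delta>0$. It is NP-hard to distinguish instances that have a feasible path from those in which every $s-t$ path has $\varepsilon$-stretch at least $m^{1/2-\delta}$ for all $0\le\varepsilon\le m^{-1/2}$. This holds even for acyclic series-parallel graphs with $n\le 9m$, zero costs, consumptions in $\{0,\dots,6\}$, and all window widths and all $W^r$ equal to $6$.*

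As a special case, Theorem 1(b) gives violation $O(\log^{2+\delta}(nm))$ for non-negative budgets, also in the presence of arcs that reset resources. For acyclic graphs we further obtain a separation procedure that either cuts off a fractional point or decomposes it into paths of small stretch.

**Structure of the paper.** Section 2 collects the tools and reduces the problem to one about partial sums of vectors. Section 3 computes a recursively structured fractional solution, and Section 4 rounds it. Theorem 2 is proved in Section 5, and Section 6 lists open questions.

**Notation.** From now on *path* means elementary path. A path may consist of a single node, and $|Q|$ is its number of arcs. For a function $y$ on the arcs, $y(Q)$ is its sum along the walk $Q$, counted with multiplicity. Concatenation is written as juxtaposition, and $H[U]$ is the subgraph of $H$ induced by $U$. The norm $\|\cdot\|$ is either the Euclidean or the maximum norm on $\mathbb R^m$, and $\|\cdot\|_*$ is its dual. We put $N=n^2m$ and $h=\lceil\log_2N\rceil$. Hidden constants may depend on $\delta$.

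## 2. Preliminaries and related work

### 2.1. Variable fixing and hubs

Cost based variable fixing [7, 13] discards a node or an arc if the cheapest connection through it exceeds an upper bound. We apply this test between pairs of nodes and with Lagrangian prices, and call the set of surviving nodes a *corridor*. Both outcomes of the test are useful. A small corridor gives a small subproblem. A large corridor meets a small set of *hubs*, so that many pairs of nodes can share one subproblem.

A dichotomy of this kind appears in Fineman's shortcutting algorithm for reachability [8]. Recursive fractional solutions were used for budgets in [4, 16], where logarithmic depth requires quasi-polynomial time. For the related submodular orienteering problem, polynomial time approximations with subpolynomial [19] and logarithmic [12] ratios were found recently. We do not use these results.

### 2.2. Three tools

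**Proposition 1** (Alweiss, Liu and Sawhney [1]). *Given $x_1,\dots,x_k\in\mathbb Q^m$ with $\|x_i\|_2\le1$, a randomized polynomial time algorithm finds, with probability at least $1/2$, signs $\chi_i\in\{-1,1\}$ such that $\|\sum_{i\le j}\chi_ix_i\|_\infty=O(\log(2mk))$ for all $j\le k$.*

**Proposition 2** (Frank and Tardos [9]). *Given $c\in\mathbb Q^d$ and a positive integer $k$, one can find in polynomial time $\bar c\in\mathbb Z^d$ with $\|\bar c\|_\infty\le2^{4d^3}k^{d(d+2)}$ such that $c\cdot x$ and $\bar c\cdot x$ have the same sign for all $x\in\mathbb Z^d$ with $\|x\|_1<k$.*

The third tool is a standard regret bound, cf. [2]. We include a proof in which all multipliers are rational.

**Proposition 3.** *Let $M\ge1$ and $I\ge6M^2h$ be integers. There is a polynomial time rule that computes from $\mu_1,\dots,\mu_{k-1}\in\mathbb Q^m$ a vector $\xi_k\in\mathbb Q^m$ with $\|\xi_k\|_*\le1$, such that whenever all $\|\mu_k\|\le M$,*

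$$\Big\|\frac1I\sum_{k=1}^I\mu_k\Big\|\le1+\frac1I\sum_{k=1}^I\xi_k\cdot\mu_k .$$

*Proof.* For the maximum norm put $\gamma=1/(2M^2)$. Give the signed unit vector $\pm\mathbf e_r$ the weight $\prod_{i<k}(1\pm\gamma\mu_i^r)$, and let $\xi_k$ be the weighted average of these $2m$ vectors. The final total weight is at most $2m\exp(\gamma\sum_k\xi_k\cdot\mu_k)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the final weight of $\pm\mathbf e_r$ is at least $\exp(\pm\gamma\sum_k\mu_k^r-\gamma^2M^2I)$. Comparing the two bounds gives the claim, because $\gamma M^2+\ln(2m)/(\gamma I)\le1$.

For the Euclidean norm put $x_k=\sum_{i<k}\mu_i$, $\phi_k=(\|x_k\|^2+9M^4)^{1/2}$ and $\xi_k=x_k/\lceil\phi_k\rceil$. Concavity of the square root gives

$$\phi_{k+1}-\phi_k\le\frac{x_k\cdot\mu_k}{\phi_k}+\frac{M^2}{2\phi_k}\le\xi_k\cdot\mu_k+\frac M{\phi_k}+\frac16\le\xi_k\cdot\mu_k+\frac12 .$$

Sum over $k$, and use $\|x_{I+1}\|\le\phi_{I+1}$ and $\phi_1=3M^2\le I/2$. □

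### 2.3. Reduction to balanced paths

For a feasible path define $\tau_k\in[0,1]^m$ by $\tau_k^r=(T_k^r-a^r_{v_k})/W^r$, and call $\max_k\|\tau_k\|$ its *spread*. The spread is at most $1$ in the maximum norm and at most $\sqrt m$ in the Euclidean norm.

Given a rational $\sigma\ge1$, we build a multigraph $H$ with at most $N$ nodes. Replace each arc $e=(u,v)$ by a chain $u=u_0,u_1,\dots,u_m=v$ with new inner nodes. The *$r$th layer* of the chain has one arc $f$ from $u_{r-1}$ to $u_r$ for every multiple $x\in[-1,1]$ of $1/(nm)$ that satisfies

$$xW^r\ge w_e^r+a_u^r-a_v^r. \tag{3}$$

This arc carries the vector $g_f=x\,\mathbf e_r/(3\sigma)$, so $\|g_f\|\le1$. Its cost is $c_e$ if $r=1$, and zero otherwise. Every $s-t$ walk of $H$ projects to an $s-t$ walk of $G$ with the same cost.

A path of $H$ is *balanced* if $\|g(Q)\|\le1$ for each of its subpaths $Q$. Clearly, subpaths of balanced paths are balanced.

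**Proposition 4.** *Every feasible $s-t$ path of $G$ with spread at most $\sigma$ is the projection of a balanced path of $H$.*

*Proof.* By (1), the number $\tau_k^r-\tau^r_{k-1}\in[-1,1]$ satisfies (3) for the $k$th arc. Round it up to a multiple of $1/(nm)$, and use the corresponding arc of the $r$th layer. Since $\tau_0=0$, every prefix sum of $3\sigma g$ along the resulting path has the form $z+z'$. Here $z$ takes its initial coordinates from some $\tau_k$ and the others from $\tau_{k-1}$, and $z'\in[0,1/m]^m$ collects the rounding errors.

Two prefix sums therefore differ by at most $2$ in the maximum norm. In the Euclidean case $z\ge0$ and $\|z\|^2\le2\sigma^2$, so they differ by at most $2\sigma+1$. Both bounds are at most $3\sigma$. □

## 3. A recursive relaxation based on variable fixing

### 3.1. Links and routes

Assume $\delta\le1$, and fix an integer $D\ge2$ with $\log_D18\le\delta/3$. Put

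$$q=1+\lceil\log_Dh\rceil,\qquad\kappa_p=18^{p+1}\quad(p=0,\dots,q),\qquad K=\kappa_q .$$

Let $B=2^\beta$ be the least power of two that is at least $K$, and let $M=2B^2$. Let $I$ be the least power of two that is at least $6M^2h$. Finally, put

$$S=IM,\qquad L=2M^2N^2,\qquad\eta=1/(2hN).$$

Then $M=O(h^{2\delta/3})$, $S=h^{O(1)}$, and $\beta\ge\log_Dh$.

A *link* has a tail and a head in $H$, and a positive integer *grade*. A *$u-v$ route* is a sequence of consecutive links leading from $u$ to $v$, possibly empty if $u=v$. Its grade is the sum of the grades of its links. There are two kinds of links.

- Each arc of $H$ is a link of grade $1$ and *height* $0$.
- A *composite* link from $u$ to $v$ is a list of $S$ routes from $u$ to $v$, called its *options*. Its height is the least positive integer that exceeds the heights of all links in its options.

We extend any function on the arcs, such as $c$ or $g$, by summing along routes and averaging over options. To *expand* a route means to replace each occurrence of a composite link by one of its options, and to repeat this until a walk remains. The link occurrences met in this process form the *expansion tree*.

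The aim of this section is the following result.

**Proposition 5.** *Suppose that $\log(1+\|c\|_\infty)\le N^{O(1)}$. In deterministic polynomial time one can either conclude that $H$ has no balanced $s-t$ path, or find an $s-t$ route $R^*$ of grade at most $K$ with $c(R^*)\le c(Q)+1/2$ for every balanced $s-t$ path $Q$. The links constructed have these properties:*

*(i) each link $\ell$ has height at most $h$, and $\|g(\ell)\|$ is at most its grade;*

*(ii) each option has grade at most $M$;*

*(iii) each expansion tree of a route of grade at most $M$ has at most $L$ link occurrences.*

### 3.2. The main procedure

The procedure LINKS$(U,y,j)$ receives a non-empty node set $U$, rational arc *prices* $y$ of any sign, and a *level* $0\le j\le h$. It builds sets $\mathcal L_0\subseteq\dots\subseteq\mathcal L_j$ of links with ends in $U$.

Let $d^i_k(u,v)$ be the least price of a $u-v$ route over $\mathcal L_i$ of grade at most $k$, or $\infty$ if there is none. Dynamic programming over $k$ computes these values, even if some cycles have negative price. Concatenation gives $d^i_{k+k'}(u,v)\le d^i_k(u,x)+d^i_{k'}(x,v)$.

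During stage $i$ we write $d_k$ for $d_k^{i-1}$. We let $\mathrm{Near}_k(u,v;\theta)$ consist of the $\theta$ nodes $x\in U$ with the smallest values of $d_k(u,x)+d_k(x,v)$, with ties broken arbitrarily. The sizes $\theta$ that we use are defined by

$$\rho_p=2^{D^{q-1-p}},\quad\theta_p=\lceil|U|/\rho_p\rceil\quad(0\le p<q),\qquad\rho_q=1,\quad\theta_q=|U|+1 .$$

Since $\rho_0\ge N$, we have $\theta_0=1$.

**Algorithm 1** LINKS$(U,y,j)$

```
 1: L_0 ← the arcs of H[U]
 2: for i = 1, ..., j do
 3:    L_i ← L_{i-1}; compute d_k over L_{i-1} for all k ≤ K
 4:    for p = 1, ..., q do
 5:       κ ← κ_{p-1}
 6:       Z ← a greedy hitting set of the sets Near_κ(u,v; θ_{p-1}), u,v ∈ U
 7:       for (z,z') ∈ Z × Z do
 8:          U' ← Near_{13κ}(z,z'; θ_p − 1)
 9:          if U' ≠ ∅, run BRIDGE and add its link, if any, to L_i
10: return L_j
```

Write $y_i(Q)=y(Q)+i\eta|Q|$. We call level $j$ *sound* if, for all $U$ and $y$, every balanced $u-v$ path $Q$ in $H[U]$ with $|Q|\le2^j$ satisfies $d^j_K(u,v)\le y_j(Q)$.

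### 3.3. Bridging two hubs

The procedure BRIDGE tries to construct a link of grade $3\kappa$ from $z$ to $z'$. It uses the current values of the variables of Algorithm 1.

*Pricing.* Given $\lambda\in\mathbb Q^m$, call LINKS$(U',\,y+\lambda\cdot g,\,i')$ with $i'=\max\{i-\beta,0\}$. Consider the $z-z'$ routes $R=R_1R_2R_3$ of the following form. The routes $R_1$ and $R_3$ use $\mathcal L_{i-1}$ and have grade at most $\kappa$ each. The route $R_2$ joins two nodes of $U'$, uses the links just returned, and has grade at most $BK$. Select one that minimizes $y(R)+\lambda\cdot g(R_2)$. If there is no such route, BRIDGE gives up.

*Runs.* A *run at scale* $\Lambda>0$ consists of $I$ pricing steps. The $k$th step uses $\lambda=\Lambda\xi_k$ from Proposition 3, and sets $\mu_k=g(R_2)$. Let $\bar y$ be the average price of the selected routes, and $\bar\mu$ the average of the $\mu_k$. The run is *heavy* if $\|\bar\mu\|>6$, and *light* otherwise.

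*Choosing the scale.* The candidate scales are $\eta/2,\eta,2\eta,\dots$, up to the first one that is at least $L(\|y\|_\infty+1)$.

1. If the run at the smallest scale is light, return the link that lists each of its $I$ routes $M$ times.
2. Otherwise, if the run at the largest scale is heavy, give up.
3. Otherwise, find by bisection a heavy run at some scale $\Lambda$ and a light run at scale $2\Lambda$. Let $\nu$ be the value of $\|\bar\mu\|$ in the heavy run, and choose $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $6<\gamma\nu\le12$. Return the link that lists each route of the heavy run $\gamma M$ times, and each route of the light run $(1-\gamma)M$ times.

**Proposition 6.** *The construction is well defined, and its links have properties (i)–(iii).*

*Proof.* We use induction in the order of construction. By (i), $\|\mu_k\|\le BK\le M$, so Proposition 3 applies. It also follows that $\nu\le M$, and hence $\gamma M$ is an integer.

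An option has grade at most $2\kappa+BK\le M$. The average of $g(R_2)$ over the options has norm at most $12+6\le\kappa$, so the new link $\ell$ has $\|g(\ell)\|\le3\kappa$. A link made in stage $i$ uses only arcs and links made in stages smaller than $i$, so its height is at most $i$. This proves (i) and (ii).

For (iii), put $A_j=B^{2\lceil j/\beta\rceil}$. We claim that a link of grade $k$ belonging to a call at level $j$ has at most $kA_j$ occurrences in any expansion tree. This is clear for arcs. For a new link the number is at most $1+2\kappa A_j+BKA_{i'}$. Since $BKA_{i'}\le A_j$, this is at most $3\kappa A_j$. Finally, $MA_h\le MB^24^h\le L$. □

**Proposition 7.** *Suppose that level $i'$ is sound. Let $J$ be a balanced $u-v$ path in $H[U']$ with $|J|\le2^i$, and suppose that*

$$\Delta=d_\kappa(z,u)+y_{i-1}(J)+d_\kappa(v,z')$$

*is finite. Then BRIDGE returns a link of price at most $\Delta+\eta$.*

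*Proof.* Cut $J$ into at most $B$ subpaths with at most $2^{i'}$ arcs each, and apply soundness to each of them. Since $i'\le i-1$, every pricing step finds a route with

$$y(R)+\lambda\cdot g(R_2)\le\Delta+\lambda\cdot g(J)\le\Delta+\|\lambda\|_* .$$

Averaging over a run and applying Proposition 3, we get

$$\bar y\le\Delta+\Lambda(2-\|\bar\mu\|). \tag{4}$$

In case 1 the price of the link is therefore at most $\Delta+\eta$.

By (iii), the price of a route of grade at most $M$ is at most $L\|y\|_\infty$ in absolute value. Also $y_{i-1}(J)\le L\|y\|_\infty+1/2$. Hence $\Delta-\bar y<4L(\|y\|_\infty+1)$. A heavy run has $\Delta-\bar y>4\Lambda$ by (4), so case 2 does not occur.

In case 3, inequality (4) bounds the price of the link by

$$\Delta+\gamma\Lambda(2-\nu)+4(1-\gamma)\Lambda\le\Delta+\Lambda(4-\gamma\nu)<\Delta.\qquad\square$$

### 3.4. Corridors

**Proposition 8.** *Every level $j\le h$ is sound.*

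*Proof.* We may assume that all smaller levels are sound. Fix a call at level $j$. For a $u-v$ path $Q$ in $H[U]$ define the corridor

$$C^i_p(Q)=\{x\in U\mid d^i_{\kappa_p}(u,x)+d^i_{\kappa_p}(x,v)\le y_i(Q)\}.$$

Call $Q$ *$(p,i)$-wide* if $|Q|\ge1$ and $|C^i_p(Q)|\ge\theta_p$. Call it *$(p,i)$-thin* if none of its subpaths, including $Q$ itself, is $(p,i)$-wide. We prove by induction on $i\le j$ that every balanced $(p,i)$-thin $u-v$ path $Q$ with $|Q|\le2^i$ satisfies

$$d^i_{\kappa_p/3}(u,v)\le y_i(Q). \tag{5}$$

This suffices, since $\theta_q>|U|$ makes every path $(q,j)$-thin.

For $i=0$, the path $Q$ is itself a suitable route. Let $i\ge1$. Corridors can only grow with $i$, so a $(p,i)$-thin path is $(p,i-1)$-thin. We prove (5) for all balanced $(p,i-1)$-thin paths with at most $2^i$ arcs, by a second induction on $p$.

The corridor of a single arc contains its tail, and $\theta_0=1$. Thus for $p=0$ the path $Q$ has no arcs, and the empty route proves (5).

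Let $p\ge1$ and $\kappa=\kappa_{p-1}$, so that $\kappa_p/3=6\kappa$. In the rest of the proof, *wide* and *thin* without indices refer to the pair $(p-1,i-1)$. By the induction on $p$, each thin subpath $A$ of $Q$ can be replaced by a route over $\mathcal L_i$ of grade at most $\kappa/3$ and price at most $y_i(A)$. In particular, we are done if $Q$ is thin.

Otherwise write $Q=AFQ'$, where $F$ is a wide subpath that ends as early as possible. Then $A$ is thin. The corridor of $F$ is not empty, so $F$ can be replaced by a route of grade at most $2\kappa$ and price at most $y_{i-1}(F)$. If $Q'$ is thin, concatenating the three routes proves (5).

If $Q'$ is not thin, choose in it a wide subpath $F'$ that starts as late as possible. Then

$$Q=A\,F\,J\,F'A',$$

where $A$ and $A'$ are thin. Let $F$ lead from $u_1$ to $u_2$, and $F'$ from $u_3$ to $u_4$.

*Choosing the hubs.* The corridor $C^{i-1}_{p-1}(F)$ has at least $\theta_{p-1}$ nodes, so it contains $\mathrm{Near}_\kappa(u_1,u_2;\theta_{p-1})$. Hence it contains a node $z$ of the set $Z$ computed for $i$ and $p$. Likewise $C^{i-1}_{p-1}(F')$ contains some $z'\in Z$. The number $\Delta=d_\kappa(z,u_2)+y_{i-1}(J)+d_\kappa(u_3,z')$ is finite, and

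$$d_\kappa(u_1,z)+\Delta+d_\kappa(z',u_4)\le y_{i-1}(FJF'). \tag{6}$$

*The subproblem of $(z,z')$ contains $J$.* Let

$$X=\{x\in U\mid d_{13\kappa}(z,x)+d_{13\kappa}(x,z')\le\Delta\}.$$

By (6) and $14\kappa\le\kappa_p$, we have $X\subseteq C^{i-1}_p(FJF')$. Since $Q$ is $(p,i-1)$-thin, $|X|\le\theta_p-1$. Therefore $X$ is contained in the set $U'$ of line 8.

A node $x$ of $J$ cuts $J$ into two parts, each of which splits into two subpaths with at most $2^{i-1}$ arcs. These four subpaths are balanced and $(p,i-1)$-thin, so (5) for $i-1$ gives

$$d_{12\kappa}(u_2,x)+d_{12\kappa}(x,u_3)\le y_{i-1}(J).$$

It follows that $x\in X$. Thus $J$ lies in $H[U']$.

*Assembling the route.* By Proposition 7, $\mathcal L_i$ contains a $z-z'$ link of grade $3\kappa$ and price at most $\Delta+\eta$. Precede it by the route for $A$ and the $u_1-z$ route in (6). Follow it by the $z'-u_4$ route in (6) and the route for $A'$. The total grade is at most $5\kappa+2\kappa/3\le6\kappa$. By (6), and since $|F|\ge1$, the price is at most

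$$y_i(A)+y_{i-1}(FJF')+\eta+y_i(A')\le y_i(Q).\qquad\square$$

### 3.5. Running time

*Proof of Proposition 5.* Call LINKS on all nodes of $H$, with prices $c$ and level $h$. Return a cheapest $s-t$ route of grade at most $K$, if there is one. Every path has fewer than $N\le2^h$ arcs, and $h\eta N=1/2$. Thus Propositions 6 and 8 give all claims except the running time.

The recursion has depth at most $\lceil h/\beta\rceil$. From a call to its children, $\|y\|_\infty+1$ grows by a factor of at most $3L$. Hence there are always $N^{O(1)}$ candidate scales, and BRIDGE makes $O(hI)$ recursive calls.

In line 6 there are $|U|^2$ sets, each containing at least a $1/\rho_{p-1}$ fraction of $U$. Each greedy step hits at least this fraction of the remaining sets, so $|Z|\le2\rho_{p-1}\ln|U|+1\le3h\rho_{p-1}$. Moreover, $\rho_{p-1}\le2\rho_p^D$ and $|U'|\le|U|/\rho_p$. For fixed $i$ and $p$ this gives

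$$\sum_{(z,z')\in Z\times Z}|U'|^{2D}\le36h^2|U|^{2D}.$$

Give a call on the set $U$ the weight $|U|^{2D}\ge1$. The total weight of its children is then at most $h^{O(1)}$ times its own weight. Since $\beta\ge\log_Dh$, the total number of calls is at most

$$N^{2D}\,h^{O(\lceil h/\beta\rceil)}=N^{2D+O(\log D)}.$$

Apart from its recursive calls, each call performs polynomially many operations. We store each link with its average arc incidence vector, and with pointers to the links in its options. The entries of this vector are multiples of $S^{-h}$ in $[0,L]$. Thus the $\mu_k$, and with them the $\xi_k$, have polynomial encoding length regardless of the prices. Every price vector is $c$ plus at most $h$ terms of the form $\Lambda\xi_k\cdot g$, so it has polynomial encoding length as well. □

## 4. Rounding and separation

### 4.1. Cost preserving expansion

We expand $R^*$ in $h$ *phases*. In each phase, every occurrence of a composite link in the current route is replaced by one of its options. By (i), the result is a walk.

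A phase consists of $\log_2S$ *rounds*. At the start of a round every composite occurrence has the same number $2k$ of surviving options, and functions are averaged over these options only. Group the options of each occurrence into consecutive pairs $(R,R')$, and give each pair a sign $\chi$. Keep $R$ if $\chi=1$, and $R'$ otherwise. For any function $y$ on the arcs, the pair changes the average by

$$\chi\,\frac{y(R)-y(R')}{2k}. \tag{7}$$

If the signs would increase the total cost, we negate all of them before applying them. Hence the final walk costs at most $c(R^*)$. Halving by signs goes back to Lovász, Spencer and Vesztergombi [17], and negation is used to preserve costs in [4].

**Example 1.** *Take one resource and a chain of $k$ links, each offering the values $+1$ and $-1$ equally often. All averages are zero, but independent choices typically produce partial sums of order $\sqrt k$. We must therefore either coordinate the signs or offset the drift by a discount.*

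### 4.2. Coordinated signs

**Proposition 9.** *For the Euclidean norm, one can find in expected polynomial time an expansion of $R^*$ of cost at most $c(R^*)$ in which every subwalk $Q$ has $\|g(Q)\|_\infty=O(h^2M)$.*

*Proof.* In each round, list the pairs in the order of the route and apply Proposition 1 to the vectors $(g(R)-g(R'))/(2M)$. Repeat it until it succeeds. By (i)–(iii), there are at most $LS$ vectors, and each has norm at most $1$. So every interval of the list has a signed sum of maximum norm $O(h)$, whether or not the signs are negated.

By (7), the round changes the value of $g$ on any contiguous part of the route by $O(hM/k)$ in the maximum norm. Summing over $k=S/2,S/4,\dots,1$, a whole phase changes it by $O(hM)$.

A contiguous part of the new route consists of the replacement of a contiguous part of the old route, and at most two fragments of options. Each fragment has grade at most $M$. Hence the largest value of $\|g\|_\infty$ on a contiguous part grows by $O(hM)$ in each phase. Initially it is at most $K$. □

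### 4.3. Random signs and discounts

In this subsection we use the maximum norm. Let $\pi$ assign a rational vector to each node of $H$, and put

$$\omega_f=g_f+\pi(\mathit{head}(f))-\pi(\mathit{tail}(f)).$$

We write $|\omega^r|(Q)$ for the sum of $|\omega_f^r|$ along a walk $Q$. In a *uniform expansion*, each occurrence of a composite link chooses its option uniformly and independently.

**Proposition 10.** *Let $0<\varepsilon\le1$ and $\varphi_0=\varepsilon/(8hM)$. For every route $R$, its uniform expansion $Q$, and every resource $r$,*

$$\mathbb E\exp\big(\varphi_0\,(g^r(Q)-\varepsilon|\omega^r|(Q))\big)\le\exp(\varphi_0\,g^r(R)).$$

*Proof.* We omit the index $r$. Put $\Phi=2\varphi_0$ and $\zeta=2M\Phi^2$, so that $h\zeta=\varepsilon\varphi_0\le\varphi_0$. We show by induction on $j\le h$ that if all links of $R$ have height at most $j$, then

$$\mathbb E\exp\big(\varphi\,\omega(Q)-j\zeta|\omega|(Q)\big)\le\exp(\varphi\,\omega(R))\quad\text{whenever }|\varphi|\le\Phi-j\zeta. \tag{8}$$

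By independence it suffices to treat a single link, and for an arc (8) is obvious. Consider a composite link $\ell$, and let $x$ be the value of $\omega$ on its randomly chosen option. Thus $\mathbb Ex=\omega(\ell)$.

Condition on the option, and put $\varphi'=\varphi-\zeta\operatorname{sign}(x)$. Then $\varphi\,\omega(Q)-\zeta|\omega|(Q)\le\varphi'\omega(Q)$. By (8) for $j-1$ and $\varphi'$, the conditional expectation on the left of (8) is at most $e^Y$, where

$$Y=\varphi'x=\varphi x-\zeta|x|.$$

All options have the same ends, and each has $|g|\le M$. So $x$ ranges over an interval of length $2M$, and

$$\operatorname{Var}x=\mathbb E[(x-\mathbb Ex)\,x]\le2M\,\mathbb E|x|.$$

As a function of $x$, the variable $Y$ is $\Phi$-Lipschitz. Hence $|Y-\mathbb EY|\le2M\Phi\le1$, and $\operatorname{Var}Y\le\Phi^2\operatorname{Var}x\le\zeta\,\mathbb E|x|$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get

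$$\ln\mathbb Ee^Y\le\mathbb EY+\operatorname{Var}Y\le\varphi\,\mathbb Ex .$$

This proves (8). Now take $j=h$ and $\varphi=\varphi_0$. Since $Q$ and $R$ have the same ends, the terms involving $\pi$ cancel. □

**Proposition 11.** *For rational $0<\varepsilon\le1$, one can find in expected polynomial time an expansion of $R^*$ of cost at most $c(R^*)$ in which all subwalks $Q$ and resources $r$ satisfy*

$$g^r(Q)-\varepsilon|\omega^r|(Q)\le\alpha,\qquad\text{where }\alpha=O(\varepsilon^{-1}h^2M\log h). \tag{9}$$

*Proof.* First consider the uniform expansion. Identify an occurrence in the expansion tree by its *address*, the sequence of positions that leads to it from $R^*$. There are at most $M^{h+2}$ possible addresses.

Fix two addresses, and reveal the choices at their proper ancestors. Suppose that both addresses turn out to be arcs. The subwalk from the earlier arc to the later one is then a uniform expansion of a route made of at most $2h+1$ fragments of $R^*$ and of the revealed options. This route has grade at most $3hM$. By Proposition 10 and Markov's inequality, the subwalk violates (9) for a given $r$ with probability at most $\exp(\varphi_0(3hM-\alpha))$. Choose

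$$\alpha=3hM+\varphi_0^{-1}\lceil\log_2(2mM^{2h+4}S^h)\rceil .$$

By the union bound, the uniform expansion violates (9) somewhere with probability at most $S^{-h}/2$.

Now run the procedure of Section 4.1 with independent uniform signs. Without the negations it would produce a uniform expansion. With them, a sign vector is applied only if it or its negative was drawn. Hence each round at most doubles the conditional probability of any outcome. There are $h\log_2S$ rounds, so the failure probability is at most $1/2$. We check (9), and repeat the procedure if necessary. □

### 4.4. Proof of Theorem 1

Apply Proposition 2 with $k=L+n+1$, and work with the new costs, which satisfy the assumption of Proposition 5. Every cost comparison between a path and a walk with at most $L$ arcs is preserved.

For (a) use the Euclidean norm and $\sigma=\lceil\sqrt m\rceil$. For (b) use the maximum norm and $\sigma=1$. By Proposition 4, every feasible path lifts to a balanced path of $H$. So if Proposition 5 finds no route, then $\mathrm{OPT}=\infty$. Otherwise we expand $R^*$ as described below, and project the result to a walk $P$ of $G$. Its cost exceeds that of any feasible path by at most $1/2$. Costs are integers, so $P$ is no more expensive than any feasible path. By (iii) it has at most $L$ arcs, so the same is true for the original costs.

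Let $Q$ be a $u-v$ subwalk of $P$, and let $\hat Q$ be the corresponding subwalk in $H$. In case (a) we use Proposition 9. Summing (3) along $Q$ gives

$$w^r(Q)-(a_v^r-a_u^r)\le3\sigma W^rg^r(\hat Q)\le O(\sigma h^2M)\,W^r .$$

In case (b) we use Proposition 11 with the following $\pi$. On the chain of an arc $e$, let $\pi^r$ equal $a^r_{\mathit{tail}(e)}/(3W^r)$ before the $r$th layer, and $a^r_{\mathit{head}(e)}/(3W^r)$ after it. Then $\omega^r$ vanishes outside the $r$th layer, and inside it (3) says that $3W^r\omega_f^r\ge w_e^r$. The function $x\mapsto x-\varepsilon|x|$ is non-decreasing, so

$$\sum_{e\in Q}(w_e^r-\varepsilon|w_e^r|)\le3W^r\big(\omega^r(\hat Q)-\varepsilon|\omega^r|(\hat Q)\big)\le a_v^r-a_u^r+3\alpha W^r .$$

Since $h^2M\log h=O(\log^{2+\delta}(nm))$, both bounds follow from (2).

Finally, under the assumption on cycles, deleting a closed subwalk does not increase the cost and preserves (2). Repeated deletions leave an elementary path. □

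The proof of (a) works for any rational $\sigma\ge1$. It gives stretch $O(\sigma\log^{2+\delta}(nm))$, at a cost no larger than that of any feasible path with Euclidean spread at most $\sigma$. For instance, suppose that at each node of an optimal path at most $k$ resources are above the start of their window. Given $k$, we can then replace $\sqrt m$ by $\sqrt k$.

### 4.5. Budgets, resets and cutting planes

**Corollary 1.** *Fix $\delta>0$, and consider an RCSPP with non-negative consumptions and positive budgets that has a feasible path. In expected polynomial time one can find a walk of cost at most OPT that exceeds each budget by a factor of at most $O(\log^{2+\delta}(nm))$. It is an elementary path if no cycle has negative cost. The same bounds on cost and violation hold, for a walk, if some arcs reset some resources to zero and the budgets apply between resets.*

*Proof.* Use the windows $[0,W^r]$, give a reset of resource $r$ the consumption $-W^r$, and apply Theorem 1(b) with $\varepsilon=1/2$. On a subwalk without a reset of $r$, the true consumption of $r$ is twice the discounted one. □

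The heuristic of [13] looks for a feasible path in the support of a fractional solution. For one budget the support always contains such a path. For $m$ budgets, every path in it may exceed some budget $m$ times: average $m$ disjoint paths, of which the $r$th consumes $mW^r$ of resource $r$ and nothing else. The next result shows that a point which has no good decomposition can be cut off efficiently.

**Corollary 2.** *Let $G$ be acyclic and $x^*\in\mathbb Q^E$. Fix one of the guarantees of Theorem 1, and call a path* acceptable *if it satisfies that stretch bound. In expected polynomial time one can either find an inequality that is valid for all feasible $s-t$ paths and violated by $x^*$, or write $x^*$ as a convex combination of acceptable $s-t$ paths.*

*Proof.* Apply the ellipsoid method [11] to the system

$$c\cdot x^*\le c_0-1,\qquad c(P)\ge c_0\quad\text{for all acceptable }P,$$

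in the unknowns $(c,c_0)$. At a query point that satisfies the first inequality, run Theorem 1 with the costs $c$, scaled to integers. Its stretch bound does not depend on $c$.

If it reports infeasibility, or returns $P$ with $c(P)\ge c_0$, then $c\cdot x\ge c_0$ is the required inequality, and we stop. Otherwise $P$ gives a violated constraint of the system.

If we never stop in this way, the method ends with polynomially many constraints that have no common solution. Then no hyperplane strictly separates $x^*$ from the paths found. So $x^*$ lies in their convex hull, and a linear program yields the coefficients. □

## 5. Hardness results

We reduce from the following problem, which is NP-hard for some absolute constant $\gamma>0$ by the PCP theorem [3].

**Problem (GAP-3SAT).**
*Instance:* A formula with $C$ clauses, each on three distinct variables. Either it is satisfiable, or every assignment falsifies at least $\gamma C$ clauses.
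*Question:* Is the formula satisfiable?

The reduction amplifies errors by a Hadamard matrix, as Charikar, Newman and Nikolov [6] do for discrepancy. We apply the matrix across consecutive copies of the formula, which keeps all partial sums bounded in the satisfiable case.

*Proof of Theorem 2.* By repeating the clauses we may assume that $C\ge2592/\gamma$. Give clause $k$ two new binary variables. Its *equation* states that its three literals and these two variables sum to $3$. The two new variables can be chosen to satisfy the equation exactly when the clause is true.

Let $p$ be a power of two, and let $(A_{ij})$ be a $p\times p$ matrix with entries $\pm1$ and orthogonal columns. The graph is a series of $p$ *blocks*. A block has one layer of two parallel arcs for each variable, representing its two values, followed by a layer with a single *closing* arc.

For an arc $e$ in a variable layer, let $x_e^k\in\{0,1\}$ be its contribution to the sum in equation $k$. For a closing arc let $x_e^k=-3$. In each block, the closing layer and the layers of the five variables of equation $k$ are called *relevant* to $k$.

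There are $m=2Cp$ resources $r=(k,i,\pm)$, with $k\le C$ and $i\le p$. On an arc $e$ of block $j$ put

$$w_e^r=3\pm A_{ij}x_e^k$$

if the layer of $e$ is relevant to $k$, and $w_e^r=0$ otherwise. Let $a_v^r$ be three times the number of layers relevant to $k$ that precede $v$, and let $b_v^r=a_v^r+6$ and $W^r=6$. For a $u-v$ subpath $Q$, the excess $w^r(Q)-(a_v^r-a_u^r)$ is then the sum of the terms $\pm A_{ij}x_e^k$ along $Q$.

To obtain a simple graph, subdivide the parallel arcs. Each new node gets the windows of the head, and each second half has zero consumption. There are at most $5C$ variables, so $n\le p(15C+1)+1\le9m$.

Suppose that the formula is satisfiable, and use a solution of all equations in every block. Completed blocks contribute zero to the excess, and the current block contributes a number in $[-3,3]$. Thus every subpath has excess at most $6$, and the path is feasible by (2).

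Now suppose that the formula is not satisfiable, and let $P$ be any $s-t$ path. Let $z_{kj}$ be the sum of $x^k$ over the arcs of $P$ in block $j$. For each $j$, at least $\gamma C$ of these integers are non-zero. By orthogonality,

$$\sum_{k,i}\Big(\sum_jA_{ij}z_{kj}\Big)^2=p\sum_{k,j}z_{kj}^2\ge\gamma Cp^2 .$$

There are $Cp$ pairs $(k,i)$, so for some resource the excess of $P$ is at least $\sqrt{\gamma p}$. The total consumption of this resource is at most $36p$. For $\varepsilon\le m^{-1/2}$, discounting removes at most $36\sqrt{p/(2C)}\le\sqrt{\gamma p}/2$. Therefore the $\varepsilon$-stretch of $P$ is at least

$$\frac{\sqrt{\gamma p}}{12}=\frac1{12}\sqrt{\frac{\gamma m}{2C}}\ge\frac{\sqrt m}C .$$

Choose $p$ as the least power of two that is at least $C^{1/\delta}$. The reduction then takes polynomial time, and $C\le m^\delta$. □

On these instances $\log(nm)=O(\log m)$. Taking $\varepsilon=0$ and $\varepsilon=1/\lceil\sqrt m\rceil$, respectively, shows that a smaller exponent of $m$ in Theorem 1(a), or of $1/\varepsilon$ in Theorem 1(b), would imply NP = ZPP. This remains true if the logarithmic factor is raised to any fixed power.

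## 6. Conclusions

With arbitrarily many resource windows, the stretch attainable in randomized polynomial time is of order $\sqrt m$, up to the lower order factors in Theorems 1 and 2 and assuming NP ≠ ZPP. A discount of $\varepsilon$ replaces $\sqrt m$ by $1/\varepsilon$. In both cases the cost does not exceed the optimum.

The results are theoretical. The degree of our bound on the running time is $2^{O(1/\delta)}$, and we report no experiments. It remains open whether the logarithmic factor in Theorem 1(a) can be removed, and whether the inequalities of Corollary 2 can be replaced by an explicit family suitable for Branch-and-Cut.
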